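# Exact conditions for bounded regret in multi-agent bandit settings with linear contextual rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous agents who share a linear reward structure can all have bounded expected regret. Kang and Kumar proved this when every arm is optimal for at least $d+1$ agents and the agents arrive by sub-Gaussian or exponential renewal processes. How much of this is needed? We give a condition on arbitrary exogenous arrivals that is necessary and sufficient for regret to be bounded whatever the gaps are, and one UCB policy that succeeds whenever it holds. For independent renewal arrivals with arbitrary laws, the condition becomes an explicit series test that decides each instance. For arrivals that may react to the rewards, we locate the information an agent needs from the others by its $n$th arrival at $\log n+(1+o(1))\sqrt{2\log n\log\log n}$. Finally, for renewal arrivals with finite means, we drop the assumption on optimal arms and determine exactly which sets of agents can have bounded regret. All but $d$ agents always can. The upper bounds hold for sub-Gaussian noise and the lower bounds for Gaussian noise.

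**Keywords:** Multi-agent bandit, Linear contextual rewards, Bounded regret, Arrival processes

## 1. Introduction

An agent who faces a bandit problem alone must keep testing inferior arms, so its regret grows logarithmically [Lai and Robbins (1985)]. In a population with different tastes, an arm that one agent has to test may be an arm that others like to play. Kang and Kumar (2022, Theorems 6 and 7) turned this observation into a bounded regret theorem for linear rewards. They assume features in general position, at least $d+1$ agents favoring each arm, and independent light-tailed renewal arrivals. For i.i.d. arrivals, a spanning condition is known to be the right one [Hao et al. (2020); Wu et al. (2020); Papini et al. (2021)]. For unequal arrival rates, Kang and Kumar (2023) give a sufficient condition. These results do not determine which long absences a population can tolerate, or who can be protected when some arm has few supporters.

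In this paper, we answer both questions in the model of Kang and Kumar (2022).

1. Theorem 6 characterizes the arrival processes that permit bounded regret regardless of the gaps.
2. Theorem 7 decides every instance with independent renewal arrivals. Given the spanning condition, $E[(\log^+Y)^2]<\infty$ for the inter-arrival times is enough, and this moment is sharp. A common inter-arrival law needs no moment at all.
3. Theorem 8 gives the threshold for a fixed instance, with sharp first- and second-order terms. Its upper bound holds even for adversarial arrivals.
4. Theorem 9 gives a policy that leaves the fewest possible agents with unbounded regret, on every instance with finite-mean renewal arrivals.

The main idea is to pool the observations of all agents in one confidence set whose validity, at all times and for all sample counts, is governed by a single random variable. The regret can then be bounded on each sample path by the amount by which the other agents' information falls short of $\log n$. Since the bound is pathwise, it uses no property of the arrivals. It also accounts for the observations that are lost while the other agents are themselves exploring.

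## 2. The problem setting

Let $A$ and $M$ be finite sets of agents and arms, with $|M|\ge2$. Agent $j$ has a known feature vector $\alpha^{(j)}\in\mathbb R^d$, and arm $m$ has an unknown vector $\beta_m\in\mathbb R^d$. The $k$th pull of $m$ by $j$ yields
$$X^{(j)}_{m,k}=\mu^{(j)}_m+\epsilon^{(j)}_m(k),\qquad \mu_m^{(j)}=\alpha^{(j)}\cdot\beta_m .$$
The noise variables are independent, centered and sub-Gaussian with a known variance proxy, which we scale to $1$. *Gaussian noise* means standard normal noise. The features need not be in general position.

An *instance* is a choice of $\beta=(\beta_m)$ under which each agent's means are distinct. Write $m_j^*$ for the optimal arm of $j$, and put
$$\Delta^{(j)}_m:=\mu^{(j)}_{m_j^*}-\mu^{(j)}_m,\qquad A_m:=\{j:m_j^*=m\}.$$

Agents arrive one at a time, at epochs $\tau=1,2,\dots$, and pull one arm per arrival. Each agent arrives infinitely often, and bounded time intervals contain finitely many epochs. We distinguish three kinds of arrivals.

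- *Arbitrary* arrivals may depend on the pulls and the noise in any way.
- *Exogenous* arrivals are independent of the noise and of the policy's randomization, and their law does not depend on $\beta$.
- *Renewal* arrivals are exogenous, and the inter-arrival times of agent $j$ are i.i.d. copies of some $Y^{(j)}\in(0,\infty)$. Its $n$th arrival time is $S^{(j)}_n$. Simultaneous arrivals are ordered by index.

For $m\ne m_j^*$, let $W^{(j)}_m(n)$ count the pulls of $m$ by $j$ in its first $n$ arrivals. Let $\overline W^{(j)}_m(n)$ count the pulls of $m$ by all agents outside $A_m$, up to and including the $n$th arrival of $j$. If $j$ has arrived $N^{(j)}(T)$ times by time $T$, then
$$Regret^{(j)}(T)=\sum_{m\ne m_j^*}\Delta^{(j)}_mW^{(j)}_m(N^{(j)}(T)).$$
Agent $j$ has *bounded regret* if $\sup_TE[Regret^{(j)}(T)]<\infty$.

Lower bounds must exclude policies that simply guess the optimal arms. We call a policy *consistent* if there is $\gamma\in(0,1)$ such that, on every instance, each agent makes $O(n^\gamma)$ non-optimal pulls in expectation during its first $n$ arrivals. This is weaker than the requirement of Lai and Robbins (1985). Such a policy may know the arrival law.

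Logarithms are natural, and $L_n:=2+\log n$. The positive constants $c,C$ may change from line to line. They never depend on the horizon or on the sample path.

We now measure the help that an agent receives. For a vector of counts $\nu=(\nu_i)_{i\in A}$, define the *coverage*
$$\mathrm{cov}^{(j)}(\nu):=\max\{k\ge0:\alpha^{(j)}\in\mathrm{span}\{\alpha^{(i)}:\nu_i\ge k\}\}.$$
Fix $j$ and $m\neq m_j^*$. For $i\in A_m$, let $\nu_i(n)$ be the number of arrivals of $i$ before the $n$th arrival of $j$. For $i\notin A_m$, put $\nu_i(n)=0$. Define
$$K^{(j)}_m(n):=\mathrm{cov}^{(j)}(\nu(n)),\qquad G^{(j)}_m(q,k):=\sum_{l=1}^kP\big(K^{(j)}_m(2^l)<ql\big).$$
Our condition is
$$G^{(j)}_m(q,\infty)<\infty\qquad\text{for all }q>0,\ j\in A,\ m\ne m_j^*.\tag{1}$$
It says that $K^{(j)}_m(2^l)/l\to\infty$ completely, in the sense of Hsu and Robbins (1947). For exogenous arrivals, it depends on the instance only through the partition $\{A_m\}$.

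When do renewal arrivals satisfy (1)? Call $\Gamma\subseteq A_m$ a *cut* for $(j,m)$ if $\alpha^{(j)}\notin\mathrm{span}\{\alpha^{(i)}:i\in A_m\setminus\Gamma\}$. Directly from the definitions, for $y>0$,
$$K^{(j)}_m(n)<y\iff\text{some cut }\Gamma\text{ has }\nu_i(n)<y\text{ for all }i\in\Gamma.\tag{2}$$
Let $t_l$ be a median of $S^{(j)}_{2^l}$. With the empty product equal to $1$, set
$$\Psi^{(j)}_m(k):=\sum_{l=1}^k\ \sum_{\Gamma\text{ a cut}}\ \prod_{i\in\Gamma}\min\{1,\ l\,P(Y^{(i)}>t_l)\}.$$

**Theorem 1.** *Suppose that the agents arrive by independent renewal processes with arbitrary laws. For each $q>0$ there are $c,C$ such that*
$$c\,\Psi^{(j)}_m(k)\le G^{(j)}_m(q,k)\le C\big(1+\Psi^{(j)}_m(k)\big)\qquad\text{for all }k\le\infty .$$

Appendix A contains the proof.

For the sharp threshold we need a finer measure of help. Let $v(n)$ be the minimum of $\sum_ic_i^2/\nu_i(n)$ over all representations $\alpha^{(j)}=\sum_{i:\nu_i(n)>0}c_i\alpha^{(i)}$, with $v(n)=\infty$ if there is none. The *free information* is
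$$I^{(j)}_m(n):=\frac{(\Delta^{(j)}_m)^2}{2v(n)} .$$
Let $\kappa\ge1$ be the largest value of $\sum_i|c_i|$ over all representations of a feature vector by linearly independent feature vectors. Then
$$I^{(j)}_m(n)\ge\frac{(\Delta^{(j)}_m)^2}{2\kappa^2}K^{(j)}_m(n).\tag{3}$$

## 3. Construction of the pooled Upper Confidence Bounds (UCBs)

For real $k\ge1$, put $r(k):=4\sqrt{\log(3+\log_2k)}$, and put $r(0):=0$. On $[1,\infty)$, the function $r(k)$ increases and $r(k)/\sqrt k$ decreases. The confidence radius at an agent's $n$th arrival is
$$\phi(n):=\sqrt{2\log\big(|M|2^{|A|}nL_n^2\big)}\le\sqrt{2\log n}+C.$$
Let $Z^{(i)}_m(k):=\sum_{l\le k}\epsilon^{(i)}_m(l)$, and define
$$\zeta^{(i)}_m:=\sup_{k\ge1}\Big(\frac{|Z^{(i)}_m(k)|}{\sqrt k}-r(k)\Big)^+,\quad R:=\max_m\Big(\sum_i(\zeta^{(i)}_m)^2\Big)^{1/2},\quad U:=|\{n:\phi(n)<R\}|.$$
These variables depend only on the noise.

The next lemma uses the peeling method [Garivier and Cappé (2011)]. Time-uniform bounds on such sums of squared deviations also appear in Kaufmann and Koolen (2021).

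**Lemma 2.** $E[e^{R^2/2}]\le|M|2^{|A|}$ *and* $E[U]\le1$.

**Proof.** Fix $i,m$ and $x\ge0$, and drop the indices. For an integer $l\ge0$, put $r_l=r(2^l)\ge4$ and $y=x+r_l$. The range $[2^l,2^{l+1})$ is covered by $\lceil y^2\rceil$ intervals of the form $[a,(1+y^{-2})a]$. By the sub-Gaussian maximal inequality, the probability that $|Z(k)|>y\sqrt k$ for some $k$ in one such interval is at most
$$2\exp\Big(-\frac{y^2}{2(1+y^{-2})}\Big)\le2e^{(1-y^2)/2}.$$
The whole range therefore contributes at most $4y^2e^{-y^2/2}$. Since $y^2\le r_l^2e^{2x/r_l}$,
$$P(\zeta>x)\le e^{-x^2/2-x}\sum_{l\ge0}4r_l^2e^{-r_l^2/2}=e^{-x^2/2-x}\sum_{l\ge0}\frac{64\log(3+l)}{(3+l)^8}\le e^{-x^2/2-x}.$$
Hence $E[e^{\zeta^2/2}]\le1+\int_0^\infty xe^{-x}dx=2$. Independence over $i$ gives the first claim. Markov's inequality then gives $E[U]\le\sum_n1/(nL_n^2)\le1$. ■

At a given epoch, let $N^{(i)}_m$ be the number of earlier pulls of $m$ by $i$, and let $\overline X^{(i)}_m$ be their average reward. For $b\in\mathbb R^d$, define the residual
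$$\rho^{(i)}_m(b):=\Big(\sqrt{N^{(i)}_m}\,\big|\alpha^{(i)}\cdot b-\overline X^{(i)}_m\big|-r(N^{(i)}_m)\Big)^+,$$
which is taken to be $0$ if $N^{(i)}_m=0$. The index of arm $m$ at the $n$th arrival of $j$ is
$$ucb^{(j)}_m:=\sup\Big\{\alpha^{(j)}\cdot b:\ \sum_{i\in A}\rho^{(i)}_m(b)^2\le\phi(n)^2\Big\},\qquad\sup\emptyset:=-\infty.\tag{4}$$
This is a convex program in $d$ variables. Since $\rho^{(i)}_m(\beta_m)\le\zeta^{(i)}_m$, the true $\beta_m$ is feasible whenever $n>U$.

## 4. Pooled Counterfactual UCB Algorithm (PCUCB)

The CFUCB policy of Kang and Kumar (2022) takes the smaller of two indices, one from the agent's own data and one from $d$ other agents. PCUCB replaces both by (4). It needs no knowledge of the gaps, the horizon or the arrival law.

**Algorithm 1: PCUCB**

Input: $\{\alpha^{(j)}\}_{j\in A}$. At each epoch $\tau=1,2,\dots$:

1. Observe the arriving agent $j$ and its arrival number $n$.
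2. Compute $ucb^{(j)}_m$ from (4) for every $m\in M$.
3. Pull an arm with the largest index and record the reward.

### 4.1 Analysis of PCUCB

All proofs for this section are in Appendix A. We write $\xi$ for any random variable of the form $C(1+U+R^2)$. It has a finite mean by Lemma 2.

An *index pull* is a pull of an arm that maximizes (4). Lemma 3 shows that index pulls cost at most logarithmic regret, however the other pulls are chosen. In particular, PCUCB is consistent.

**Lemma 3.** *On every sample path, the number of index pulls of $m\ne m_j^*$ by $j$ in its first $n$ arrivals is at most*
$$U+1+C(L_n+R^2)/(\Delta^{(j)}_m)^2,$$
*where $C$ depends only on $|A|$ and $|M|$.*

Lemma 4 is the central estimate. It subtracts the free information from the amount of exploration required, with no loss in the leading constant.

**Lemma 4.** *Fix $\varepsilon\in(0,1]$. Suppose that under PCUCB agent $j$ pulls $m\ne m_j^*$ at its $n$th arrival, where $n>U$. Then*
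$$(\Delta^{(j)}_m)^2\,W^{(j)}_m(n-1)\le\Big(\sqrt{2\log n}+(1+\varepsilon)R+\varepsilon\sqrt{\log L_n}+C_\varepsilon\Big)^2-2\min\{I^{(j)}_m(n),2\log n\}+\xi .$$
*The constants do not depend on the arrivals.*

For the converses we use the change of measure of Lai and Robbins (1985), with a polynomial bound on the exceptional probability.

**Lemma 5.** *Let the noise be Gaussian, the arrivals exogenous, and the policy consistent with exponent $\gamma$. Put $\theta=(1-\gamma)/3$. Let $j\notin A_m$, and let $u\in\mathbb R^d$ satisfy $\alpha^{(j)}\cdot u>\Delta^{(j)}_m$. Suppose that replacing $\beta_m$ by $\beta_m+u$ gives an instance. Let $Q_n=\sum_i(\alpha^{(i)}\cdot u)^2n_i$, where $n_i$ counts the pulls of $m$ by $i$ up to and including the $n$th arrival of $j$. Then*
$$P(Q_n\le\theta\log n)\le Cn^{-\theta}.$$

We can now state the characterization.

**Theorem 6.** *Fix an instance, an agent $j$ and an arm $m\ne m_j^*$.*

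*(a) For arbitrary arrivals and all $k\le\infty$, PCUCB satisfies*
$$E[W^{(j)}_m(2^k)]\le C\big(1+G^{(j)}_m(q_1,k)\big),\qquad q_1=12\kappa^2/(\Delta^{(j)}_m)^2.$$

*(b) For Gaussian noise, exogenous arrivals and any consistent policy, there is $q_0>0$ such that, for all $k\le\infty$,*
$$E[\overline W^{(j)}_m(2^k)]\ge q_0\,G^{(j)}_m(q_0,k)-C.$$

*(c) For Gaussian noise and exogenous arrivals, the following are equivalent:*

- *condition (1) holds;*
- *PCUCB gives every agent bounded regret on every instance with the partition $\{A_m\}$;*
- *some consistent policy does so.*

For independent renewal arrivals, Theorem 1 removes the difference between $q_0$ and $q_1$. The test then decides each instance separately.

**Theorem 7.** *Suppose that the agents arrive by independent renewal processes, and fix an instance. If $\Psi^{(j)}_m(\infty)<\infty$ for all $m\ne m_j^*$, then $j$ has bounded regret under PCUCB. If $\Psi^{(j)}_m(\infty)=\infty$ and the noise is Gaussian, then every consistent policy leaves some agent outside $A_m$ with unbounded regret.*

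*The series diverges if $\alpha^{(j)}\notin\mathrm{span}\{\alpha^{(i)}:i\in A_m\}$. Otherwise:*

*(i) It converges if all agents have the same inter-arrival law.*

*(ii) It converges if $E[(\log^+Y^{(i)})^2]<\infty$ for all $i\in A_m$. If $E[Y^{(j)}]<\infty$ and $\{i\}$ is a cut, this moment condition on $Y^{(i)}$ is necessary.*

*(iii) Suppose that any $d$ features are linearly independent, $|A_m|=d+h-1$ with $h\ge1$, and $E[Y^{(j)}]<\infty$. If $P(\log Y^{(i)}>x)=\Theta(x^{-a})$ as $x\to\infty$ for all $i\in A_m$, then it converges if and only if $a>1+1/h$.*

Part (ii) covers both arrival models of Kang and Kumar (2022). Part (iii) shows how spare agents compensate for long absences.

Outside the renewal case, the size of the gaps can matter. For $n\ge3$, put
$$f_\lambda(n):=\log n+\lambda\sqrt{2\log n\,\log\log n}.$$
To state a second-order lower bound we use a finite-time requirement on the policy, similar to those of Degenne et al. (2018) and Garivier et al. (2019). Call a policy *polylogarithmic* if there is $p>0$ such that each agent's expected number of non-optimal pulls in $n$ arrivals is at most $C(L_n/\delta)^p$. Here $\delta$ is that agent's smallest gap, and $C$ is uniform over each bounded set of instances. PCUCB is polylogarithmic by Lemma 3.

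**Theorem 8.** *Fix an instance, an agent $j$ and an arm $m\ne m_j^*$.*

*(a) Let $\lambda>1$ and let the arrivals be arbitrary. Suppose that $I^{(j)}_m(n)\ge f_\lambda(n)$ for all $n\ge n_0$, where $n_0\ge3$ may be random and $E[\log n_0]<\infty$. Then $E[W^{(j)}_m(\infty)]<\infty$ under PCUCB.*

*(b) Let $0<\lambda<1$, the noise be Gaussian and the arrivals be deterministic. Suppose that $I^{(j)}_m(n)\le f_\lambda(n)$ for infinitely many $n$. Along these $n$, every polylogarithmic policy, even one that knows the arrivals in advance, satisfies*
$$E[\overline W^{(j)}_m(n)]\ge(\log n)^{(1-\lambda^2)/2-o(1)}.$$

In particular, free information equal to the Lai–Robbins amount $\log n$ is not enough for these policies.

Both regimes occur already with $d=1$, two arms, and two agents with features $1$ and $-1$. There, $I^{(j)}_m(n)$ is $(\Delta^{(j)}_m)^2/2$ times the number of arrivals of the other agent.

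### 4.2 Bounded regret without the spanning condition

Suppose now that some $A_m$ is too small. Call $D\subseteq A$ *completing* for the partition $\{A_m\}$ if, for every $m$, the features of $A_m\cup D$ span all the feature vectors. Any basis among the features is completing, so some completing set has at most $d$ members. Fix a rule $\mathcal D$ that assigns a completing set to each partition.

At an epoch, let $k^{(i)}_m:=\mathrm{cov}^{(i)}\big((N^{(l)}_m)_{l\in A}\big)$. If $k^{(i)}_m\ge1$, write $\alpha^{(i)}=\sum_lc_l\alpha^{(l)}$ using linearly independent features of agents with $N^{(l)}_m\ge k^{(i)}_m$. Following Kang and Kumar (2022), form the counterfactual mean $\widehat X^{(i)}_m:=\sum_lc_l\overline X^{(l)}_m$. If $k^{(i)}_m=0$, put $\widehat X^{(i)}_m:=0$.

**Algorithm 2: PCUCB with designated explorers**

Input: $\{\alpha^{(j)}\}_{j\in A}$ and $\mathcal D$. At each epoch $\tau$, with arriving agent $j$:

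1. Assign each agent to an arm with its largest counterfactual mean. Call this partition $\{\widehat A_m\}$.
2. Let $\widehat\delta$ be the smallest difference, over all agents, between an agent's two largest counterfactual means. Put $\widehat g=\max\{1,\min\{\widehat\delta^{-2},\log\tau\}\}$.
3. Set the quota to $16\kappa^2\widehat g\log\tau$ if $j\in\mathcal D(\{\widehat A_m\})$, and to $\log\tau$ otherwise.
4. If $k^{(j)}_m$ is below the quota for some $m$, pull such an arm (a *forced* pull). Otherwise make an index pull.

**Theorem 9.** *(a) For Gaussian noise, exogenous arrivals and any consistent policy, the agents with unbounded regret form a completing set.*

*(b) Suppose that the arrivals are renewal processes with finite means, not necessarily independent of each other. Then Algorithm 2 is consistent. On every instance, each agent outside $\mathcal D(\{A_m\})$ has bounded regret, and each agent inside it has $O(\log T)$ expected regret.*

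In the setting of (b) with Gaussian noise, a set of agents can therefore be given bounded regret exactly when its complement is completing. If $\mathcal D$ always chooses a smallest completing set, Algorithm 2 minimizes the number of agents with unbounded regret on all instances at once. That number never exceeds $d$, however many agents and arms there are.

## 5. Concluding remarks

We have replaced the sufficient conditions of Kang and Kumar (2022) by exact ones, both for the arrivals and for the set of protected agents. The model, and the idea of substituting other agents' exploitation for exploration, are theirs.

The closest later work is Kang and Kumar (2023). In the present model, its arrival assumption amounts to free information of at least $8\log(n/d)$, outside events of probability $O(n^{-2})$. Theorem 8(a) covers this case and lowers the requirement to the sharp threshold. The results of Hao et al. (2020), Wu et al. (2020) and Papini et al. (2021) assume i.i.d. contexts. Wang et al. (2023) study free exploration when agents differ by privately known reward offsets.

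For a single agent, it is known that enough outside observations can make regret bounded, and that the relevant scale is logarithmic [Shivaswamy and Joachims (2012); Degenne et al. (2018); Hou et al. (2026)]. Gur and Momeni (2022) give upper and lower bounds for arbitrary streams of such observations, and their work is the nearest in spirit to Theorem 6(a) and (b). In our setting, the observations come from agents who are themselves learning, and may be informative only in combination.

On who should explore, Jung et al. (2020) show that a free rider can have bounded regret when its context is a linear combination of the contexts of agents who explore enough. Algorithm 2 uses that mechanism, and in addition learns a smallest set of explorers and how much they must explore. Baek and Farias (2021) study the fair division of logarithmic regret among groups.

Our lower bounds are proved for Gaussian noise and exogenous arrivals. Theorem 8 does not decide the case $\lambda=1$, and we have not optimized the dependence of the constants on $|A|$. We also do not claim that Algorithm 2 keeps the guarantees of Algorithm 1 when the mean inter-arrival times are infinite.

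## Appendix A. Proof of Lemmas and Theorems

When $j$ and $m$ are fixed, we omit them from $\Delta,K,I,G,\Psi,W$ and $\overline W$. We write $V:=\{(\alpha^{(i)}\cdot u)_{i\in A}:u\in\mathbb R^d\}$.

**Proof of Theorem 1.** *Lower bound.* Fix a cut $\Gamma$. With probability at least $1/2$, we have $S^{(j)}_{2^l}\le t_l$. Independently, each $i\in\Gamma$ has an inter-arrival time longer than $t_l$ among its first $\lceil ql\rceil$ with probability
$$1-\big(1-P(Y^{(i)}>t_l)\big)^{\lceil ql\rceil}\ge c\min\{1,lP(Y^{(i)}>t_l)\}.$$
If all these events occur, then $\nu_i(2^l)\le\lceil ql\rceil-1<ql$ for all $i\in\Gamma$. By (2), $K(2^l)<ql$. Averaging over the finitely many cuts and summing over $l$ proves the lower bound.

*Upper bound.* Let $l$ be large and put $l'=\lfloor l/2\rfloor$. The time $S^{(j)}_{2^l}$ is a sum of at least $2^{l/2}$ independent copies of $S^{(j)}_{2^{l'}}$. Each copy is at least $t_{l'}>0$ with probability at least $1/2$. By Hoeffding's inequality, outside an event of probability at most $\exp(-2^{l/2}/8)$,
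$$S^{(j)}_{2^l}\ge 2^{l/2}t_{l'}/4>\lceil ql\rceil t_{l'}.$$
For $i\in A_m$, the inequality $\nu_i(2^l)<ql$ implies $S^{(i)}_{\lceil ql\rceil}\ge S^{(j)}_{2^l}$. Outside the exceptional event, one of the first $\lceil ql\rceil$ inter-arrival times of $i$ must then exceed $t_{l'}$. By (2) and independence,
$$P(K(2^l)<ql)\le e^{-2^{l/2}/8}+C\sum_\Gamma\prod_{i\in\Gamma}\min\{1,l'P(Y^{(i)}>t_{l'})\}.$$
Sum over $l\le k$, noting that each $l'$ occurs at most twice. ■

**Proof of Lemma 3.** Suppose that $j$ makes an index pull of $m\neq m_j^*$ at its $n$th arrival, with $n>U$. Write $n_i=N^{(i)}_m$ and $s=\phi(n)+R$.

The vector $\beta_{m_j^*}$ is feasible for the optimal arm, so $ucb^{(j)}_m\ge\mu^{(j)}_m+\Delta$. The feasible set in (4) is the sum of a compact set and a subspace, so a finite supremum is attained. Hence some feasible $b$ has $\alpha^{(j)}\cdot(b-\beta_m)\ge\Delta$.

Put $x_i=\alpha^{(i)}\cdot(b-\beta_m)$. The triangle inequality gives
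$$\sqrt{n_i}|x_i|\le\rho^{(i)}_m(b)+\zeta^{(i)}_m+2r(n_i).$$
Apply Minkowski's inequality, and scale $x$ down if necessary. We obtain
$$x\in V,\qquad x_j=\Delta,\qquad\sum_{i\in A}\Big[\big(\sqrt{n_i}|x_i|-2r(n_i)\big)^+\Big]^2\le s^2.\tag{5}$$
The term $i=j$ gives $n_j\Delta^2\le(s+2r(n))^2\le C(L_n+R^2)$.

Now consider the last index pull of $m$ within a given number of arrivals of $j$. If its arrival number is at most $U$, there are at most $U$ such pulls. Otherwise there are at most $n_j+1$. ■

**Proof of Lemma 4.** We need a form of the conformal decomposition of a subspace [Rockafellar (1969)].

**Lemma 10.** *Let $E\subseteq\mathbb R^A$ be a subspace. There is $C$ such that, for each $x\in E$ with $x_j>0$, some $y\in E$ satisfies $y_j=x_j$ and $|y_i|\le\min\{|x_i|,Cx_j\}$ for all $i$.*

*Proof.* The intersection of $E$ with a closed orthant is a polyhedral cone. Fix finitely many generators for each such cone. Write $x$ as a nonnegative combination of the generators $g$ of a cone containing it, and obtain $y$ by deleting the terms with $g_j=0$. All terms lie in one orthant, so $|y_i|\le|x_i|$. Also $y_j=x_j$, and $|y_i|\le x_j\max_{g:g_j>0}\|g\|_\infty/g_j$. □

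Take $x$, $n_i$ and $s\ge2$ as in (5), so that $n_j=W(n-1)$. Reducing the $|x_i|$ preserves the inequality in (5). By Lemma 10, we may therefore assume $\|x\|_\infty\le C$.

*Step 1: truncating the counts.* The proof of Lemma 3 gives $n_j\le Cs^2$. Choose a constant $C_0\ge1$ such that $H:=C_0s^4\ge n_j$. For every $i$,
$$\big(\sqrt{n_i\wedge H}\,|x_i|-2r(H)\big)^+\le\big(\sqrt{n_i}|x_i|-2r(n_i)\big)^+.$$
For $n_i\le H$, this holds because $r$ increases. For $n_i>H$, it holds because $r(k)/\sqrt k$ decreases. By (5) and Minkowski's inequality,
$$n_j\Delta^2+\sum_{i\in A_m}(n_i\wedge H)x_i^2\le\big(s+2\sqrt{|A|}\,r(H)\big)^2.\tag{6}$$

*Step 2: replacing pulls by arrivals.* Write $\nu_i=\nu_i(n)$. By Lemma 3, an agent $i\in A_m$ pulls arms other than $m$ at most $\xi+C\log s$ times in its first $\lceil H\rceil$ arrivals. Thus $n_i\wedge H\ge\nu_i\wedge H-\xi-C\log s$. Since $x$ is bounded,
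$$\sum_{i\in A_m}(n_i\wedge H)x_i^2\ge\sum_{i\in A_m}(\nu_i\wedge H)x_i^2-\xi-C\log s.\tag{7}$$

*Step 3: recovering the information.* Put $J=\min\{I(n),2\log n\}\le s^2$. We claim that
$$\sum_{i\in A_m}(\nu_i\wedge H)x_i^2\ge2J-C.\tag{8}$$
This is trivial if $J=0$. Otherwise, take coefficients $c_i$ that attain $v(n)$. Apply Lemma 10 with $c_j=1$ to the subspace $\{c:c_j\alpha^{(j)}=\sum_{i\ne j}c_i\alpha^{(i)}\}$. It shows that these coefficients can be chosen with $|c_i|\le C$. Hence
$$\sum_{i:\nu_i>0}\frac{c_i^2}{\nu_i\wedge H}\le v(n)+\frac CH\le\Delta^2\Big(\frac1{2J}+\frac CH\Big).$$
Since $x\in V$, we have $\Delta=\sum_{i:\nu_i>0}c_ix_i$. By the Cauchy–Schwarz inequality, the left side of (8) is at least
$$\Big(\frac1{2J}+\frac CH\Big)^{-1}\ge2J-\frac{4CJ^2}H.$$
As $J^2\le H$, this proves (8).

*Step 4: combining the bounds.* Inequalities (6)–(8) give
$$n_j\Delta^2\le(s+Cr(H))^2+C\log s-2J+\xi .$$
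Since $\log s\le s$, the term $C\log s$ is absorbed by adding a constant inside the square. Next, $r(H)=o(\sqrt{\log s})$ as $s\to\infty$, and $\sqrt{\log s}\le C+\sqrt{\log L_n}+R$. Therefore
$$Cr(H)\le\varepsilon\sqrt{\log L_n}+\varepsilon R+C_\varepsilon.$$
Finally, $s\le\sqrt{2\log n}+R+C$. ■

**Proof of Lemma 5.** Let $P'$ be the law under the modified instance, and put $a_i=\alpha^{(i)}\cdot u$. Condition on the arrivals, which have the same law under $P$ and $P'$. The log-likelihood ratio of $P$ to $P'$ through the $n$th arrival of $j$ is
$$\Lambda=Q_n/2-\sum_ia_iZ^{(i)}_m(n_i).$$
Under $P$, the variable $e^{\Lambda-Q_n}$ is the final value of an exponential martingale with mean $1$. Hence $P(\Lambda>Q_n+\theta\log n)\le n^{-\theta}$.

Let $F=\{Q_n\le\theta\log n\}$. For large $n$, on $F$ agent $j$ pulls $m$ at most $n/2$ times. Under $P'$, arm $m$ is optimal for $j$. Consistency and Markov's inequality give $P'(F)\le Cn^{\gamma-1}=Cn^{-3\theta}$. Therefore
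$$P(F)\le n^{-\theta}+P(F,\ \Lambda\le2\theta\log n)\le n^{-\theta}+n^{2\theta}P'(F)\le Cn^{-\theta}.\qquad■$$

We record how $u$ will be chosen. If $\alpha^{(j)}$ lies outside the span of a set of features, take $u$ orthogonal to that set with $\alpha^{(j)}\cdot u>0$. Only finitely many multiples of $u$ create a tie between two means of an agent. Some multiple therefore satisfies the hypotheses of Lemma 5.

**Proof of Theorem 6.** (a) Apply Lemma 4 with $\varepsilon=1$. Since $(a+y)^2\le\frac32a^2+3y^2$, the square in that lemma is at most $4\log n+\xi$. Considering the last pull of $m$ gives, for finite $k$,
$$W(2^k)\le\xi+C\max_{n\le2^k}\big(2\log n-I(n)\big)^+.$$
Let $B$ count the $l\in\{1,\dots,k\}$ with $K(2^l)<q_1l$, so that $E[B]=G(q_1,k)$.

Suppose that $2\log n>I(n)$, where $2^l\le n<2^{l+1}$ and $n\le2^k$. Then $l\ge1$, and (3) gives $K(n)<q_1(l+1)/3$. Every integer $l'\in[l/2,l]$ has $l+1\le3l'$, and so
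$$K(2^{l'})\le K(n)<q_1l'.$$
Thus $B\ge l/2$ and $2\log n\le4B+2$. It follows that $W(2^k)\le\xi+CB$. Take expectations. The case $k=\infty$ follows by monotone convergence.

(b) For each cut $\Gamma$, choose $u_\Gamma$ as in Lemma 5, orthogonal to the features of $A_m\setminus\Gamma$. Put
$$b=\max_\Gamma\sum_i(\alpha^{(i)}\cdot u_\Gamma)^2,\qquad q_0=\frac{\theta\log2}{2b}.$$
Let $l\le k$, and suppose that $K(2^l)<q_0l$ and $\overline W(2^k)<q_0l$. For the cut supplied by (2), every agent with $\alpha^{(i)}\cdot u_\Gamma\ne0$ has pulled $m$ fewer than $q_0l$ times by the $2^l$th arrival of $j$. Hence $Q_{2^l}\le bq_0l\le\theta\log2^l$. Lemma 5 and a union bound over cuts give
$$P(K(2^l)<q_0l)\le P(\overline W(2^k)\ge q_0l)+C2^{-\theta l}.$$
Summing over $l$ yields $G(q_0,k)\le E[\overline W(2^k)]/q_0+C$.

(c) The first statement implies the second by (a). The second implies the third by Lemma 3.

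Assume the third, and let $z>0$. The instance $z\beta$ has the same partition, and hence the same function $G$. In the proof of (b) for $z\beta$, we may use the vectors $zu_\Gamma$, which replaces $q_0$ by $q_0/z^2$. Bounded regret gives $E[\overline W(\infty)]<\infty$, so $G(q_0/z^2,\infty)<\infty$. As $z$, $j$ and $m$ are arbitrary, (1) holds. ■

**Proof of Theorem 7.** The first two claims follow from Theorem 1 and Theorem 6(a) and (b). If $\alpha^{(j)}$ is outside the span, the empty set is a cut and every term of $\Psi$ is at least $1$. Otherwise all cuts are nonempty, so
$$\Psi(\infty)\le C\sum_{i\in A_m}\sum_{l\ge1}lP(Y^{(i)}>t_l).$$

(i) Put $p_l=P(Y>t_l)$. Then $\frac12\le P(S^{(j)}_{2^l}\le t_l)\le(1-p_l)^{2^l}$. Thus $p_l\le2^{-l}$, and the series converges.

(ii) By the law of large numbers, $t_l/2^l\to E[Y^{(j)}]\in(0,\infty]$. For any $c>0$, the series $\sum_llP(Y>c2^l)$ converges exactly when $E[(\log^+Y)^2]<\infty$. This proves sufficiency. Truncating nonnegative terms at $1$ does not affect whether their sum converges, which gives necessity.

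(iii) The cuts are the subsets of $A_m$ with at least $h$ members, and $\log t_l=\Theta(l)$. The $l$th term of $\Psi$ is therefore $\Theta(\min\{1,l^{1-a}\}^h)$. These terms are summable exactly when $h(a-1)>1$. ■

**Proof of Theorem 8.** (a) Choose $\lambda'\in(1,\lambda)$ and $\varepsilon\in(0,1]$ with $1+\varepsilon<\lambda'-\varepsilon$. For $n\ge\max\{n_0,C\}$,
$$2\min\{I(n),2\log n\}\ge\big(\sqrt{2\log n}+\lambda'\sqrt{\log L_n}\big)^2.$$
By Lemma 3, the number of pulls of $m$ before that arrival has a finite mean. Consider a later pull at an arrival $n>U$, and put
$$y=(1+\varepsilon)R+\varepsilon\sqrt{\log L_n}+C_\varepsilon.$$
If $y\le\lambda'\sqrt{\log L_n}$, Lemma 4 gives $\Delta^2W(n-1)\le\xi$. Otherwise,
$$\sqrt{\log L_n}\le\frac{(1+\varepsilon)R+C_\varepsilon}{\lambda'-\varepsilon}.$$
Then $y\le C(1+R)$ and $\sqrt{L_n}\le Ce^{\vartheta R^2/2}$ for a constant $\vartheta<1$. Lemma 4 gives
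$$\Delta^2W(n-1)\le2y\sqrt{2\log n}+y^2+\xi\le Ce^{R^2/2}+\xi.$$
This bound does not involve $n$, and it has a finite mean by Lemma 2.

(b) Take a large $n$ with $I(n)\le f_\lambda(n)$. Write $L=L_n$, $\nu_i=\nu_i(n)$ and $\overline W=\overline W(n)$.

*The alternative instance.* Let $\Sigma=\sum_i\nu_i\alpha^{(i)}\alpha^{(i)\top}$. If $\alpha^{(j)}$ is in the range of $\Sigma$, the least-squares identity $v(n)=\alpha^{(j)\top}\Sigma^+\alpha^{(j)}$ holds, and we take $u=\Delta\Sigma^+\alpha^{(j)}/v(n)$. Otherwise we take $u\in\ker\Sigma$ with $\alpha^{(j)}\cdot u=\Delta$. In both cases $u^\top\Sigma u=2I(n)$. By Lemma 10 applied to $V$, we can replace $u$ by a vector in the span of the features with
$$\alpha^{(j)}\cdot u=\Delta,\qquad u^\top\Sigma u\le2I(n),\qquad\|u\|\le C.$$
Choose $\eta\in[1/(2L),1/L]$ such that replacing $\beta_m$ by $\beta_m+(1+\eta)u$ creates no tie. Call the resulting law $P'$, and put $a_i=(1+\eta)\alpha^{(i)}\cdot u$.

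These instances stay in a bounded set as $n$ varies. Under $P'$, arm $m$ is optimal for $j$, whose smallest gap is $\eta\Delta$. Since the policy is polylogarithmic,
$$P'(\overline W\le n/2)\le CL^{2p}/n.\tag{9}$$

*The likelihood ratio.* Enlarge the history through the $n$th arrival of $j$ by the rewards $X^{(i)}_{m,k}$ with $i\in A_m$ and $k\le\nu_i$, revealed at the outset. These include every reward from $m$ that agents in $A_m$ obtain in that period. The log-likelihood ratio of $P$ to $P'$ on the enlarged history is $\Lambda_0+\Lambda_1$, where
$$\Lambda_0=\sum_{i\in A_m}\Big(\frac{\nu_ia_i^2}2-a_iZ^{(i)}_m(\nu_i)\Big),\qquad\Lambda_1=\sum_{i\notin A_m}\Big(\frac{n_ia_i^2}2-a_iZ^{(i)}_m(n_i)\Big).$$
Here $n_i$ counts the pulls of $m$ by $i$ in that period.

Under $P$, the variable $\Lambda_0$ is normal with mean $J$ and variance $2J$, for some $J\le f_\lambda(n)+C$. For $y>0$, the ratio $(J-y)/\sqrt{2J}$ increases with $J$. At $y=\log n-\sqrt L$, it is therefore at most $(\lambda+o(1))\sqrt{\log L}$. This gives
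$$P(\Lambda_0\le\log n-\sqrt L)\ge L^{-\lambda^2/2-o(1)},\tag{10}$$
which is also true when $J=0$.

Next, $\Lambda_1\le C_1(\overline W+\chi)$ for a constant $C_1$, where $\chi=\sum_i\sup_{k\ge0}(|Z^{(i)}_m(k)|-k)$. Each supremum exceeds $x$ with probability at most $2e^{-2x}$, by the maximal inequality for the martingales $e^{\pm2Z(k)-2k}$. With $w=\sqrt L/(4C_1)$, we get $P(\chi>w)\le Ce^{-c\sqrt L}$.

*Conclusion.* On the event in (10), if $\overline W\le w$ and $\chi\le w$, then $\Lambda_0+\Lambda_1\le\log n-\sqrt L/2$. Change of measure and (9) give
$$P\big(\overline W\le w,\ \Lambda_0+\Lambda_1\le\log n-\sqrt L/2\big)\le ne^{-\sqrt L/2}P'(\overline W\le n/2)\le CL^{2p}e^{-\sqrt L/2}.$$
Both error terms are negligible beside (10). Hence $P(\overline W>w)\ge L^{-\lambda^2/2-o(1)}$, and multiplying by $w$ proves the claim. ■

**Proof of Theorem 9.** (a) Let $D$ be the set of agents with unbounded regret. Suppose that some $\alpha^{(j)}$ is outside the span of the features of $A_m\cup D$. Apply Lemma 5 with $u$ orthogonal to those features. Then $Q_n$ involves only non-optimal pulls by agents with bounded regret, so $\sup_nE[Q_n]<\infty$. Markov's inequality gives $P(Q_n\le\theta\log n)\to1$, which contradicts Lemma 5.

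(b) Put $D=\mathcal D(\{A_m\})$. Let $\delta$ be the smallest positive gap over all agents, and put $g=\max\{1,\delta^{-2}\}$.

*Step 1: the arrivals.* Markov's inequality and the renewal bound $E[N^{(i)}(t)]=O(t)$ give, for $t\ge1$,
$$P\big(S^{(i)}_{\lceil(2t)^{0.9}\rceil}\ge t\big)+P\big(N^{(i)}(2t)>t^{1.1}\big)\le Ct^{-0.1}.$$
Take a union bound over the agents and over $t=2^l$. We obtain a random $t_0\ge1$, whose logarithm has an exponential tail, with the following property. For all $t\ge t_0$, every agent has at least $t^{0.9}$ arrivals strictly before $t$, and at most $t^{1.1}$ arrivals up to $t$.

An epoch $\tau>|A|t_0^{1.1}$ occurs at a time $t>t_0$ with $\tau\le|A|t^{1.1}$. Every agent then has at least $(\tau/|A|)^{9/11}$ earlier arrivals. So there is a random $\tau_0\ge1$ with $E[\log^2\tau_0]<\infty$ such that every agent has at least $\tau^{3/4}$ arrivals before each epoch $\tau\ge\tau_0$.

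*Step 2: a crude bound.* Since $k^{(i)}_m\ge N^{(i)}_m$, the number of forced pulls of $m$ by $i$ is at most one plus the largest quota so far. Up to epoch $\tau$, each agent thus makes at most $C(1+\log^2\tau)$ forced pulls. By Lemma 3, its total number of non-optimal pulls is at most
$$C\log^2\tau+\xi.\tag{11}$$

*Step 3: the estimates settle.* Let $\tau_1$ be the least integer with
$$\log\tau_1\ge C_2\big(1+\log\tau_0+R^2+\log(1+U)\big),$$
where $C_2$ is a sufficiently large constant. Then $E[\log^2\tau_1]<\infty$.

Let $\tau\ge\tau_1$. Every agent has at least $\tau^{3/4}-\sqrt\tau$ arrivals at epochs in $[\sqrt\tau,\tau)$. By Step 2, one of these arrivals is not forced, so all the agent's coverages met its quota at that epoch. Coverages never decrease. At epoch $\tau$, they are therefore all at least $k=\frac12\log\tau$. Consequently, for all $i$ and $m$,
$$|\widehat X^{(i)}_m-\mu^{(i)}_m|\le\kappa\,\frac{R+r(k)}{\sqrt k}\le\frac\delta8.$$
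At every epoch $\tau\ge\tau_1$, it follows that $\widehat A_m=A_m$ for all $m$, and that $g/2\le\widehat g\le2g$.

*Step 4: exploration stops outside $D$.* Let $\tau\ge\tau_1^2$ and put $k_*=4\kappa^2g\log\tau$.

Each $i\in D$ had an unforced arrival at an epoch in $[\sqrt\tau,\tau)$. By Step 3, its quota at that epoch was at least $k_*$. Thus $k^{(i)}_m\ge k_*$ for all $m$. By (11), each $i\in A_m$ has
$$k^{(i)}_m\ge N^{(i)}_m\ge\tau^{3/4}-C\log^2\tau-\xi\ge k_*.$$
Since $D$ is completing, for every $m$ the agents with $N^{(i)}_m\ge k_*$ span all the features. Every coverage is then at least $k_*\ge\log\tau$, so no agent outside $D$ is forced.

Suppose that some agent $j$ makes an index pull of $m\ne m_j^*$ at epoch $\tau$. Its arrival number satisfies $U<\tau^{3/4}\le n\le\tau$, so (5) holds. Express $\alpha^{(j)}$ by linearly independent features of agents with $N^{(i)}_m\ge k_*$. Then (5) gives
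$$\Delta\le\kappa\,\frac{s+2r(k_*)}{\sqrt{k_*}}.$$
As $\Delta\sqrt g\ge1$, this implies
$$2\sqrt{\log\tau}\le\sqrt{2\log\tau}+C+R+2r(k_*),$$
which is false when $C_2$ is large enough.

*Step 5: conclusion.* An agent outside $D$ makes no non-optimal pull from epoch $\tau_1^2$ on. By (11), it makes at most $C\log^2\tau_1+\xi$ such pulls in total, and this quantity has a finite mean.

After epoch $\tau_1$, every quota is at most $32\kappa^2g\log\tau$. An agent in $D$ therefore makes at most $C\log\tau+C\log^2\tau_1+\xi$ non-optimal pulls up to epoch $\tau$. The expected number of epochs by time $T$ is $O(T)$, so Jensen's inequality gives $O(\log T)$ expected regret.

Finally, an agent's $n$th arrival occurs by epoch $\max\{\tau_0,n^{4/3}\}$. It thus makes $O(\log n)$ non-optimal pulls in expectation during its first $n$ arrivals, and the policy is consistent. ■
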